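\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{King Solomon's dilemma with a known gap\\ and unbounded private valuations:\\ backward induction takes exactly five moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner must give $k$ identical objects, free of charge, to the $k$ of $n$ agents who value them most. Valuations are private and nonnegative. Each agent knows whether she deserves an object, and a known gap separates the top $k$ valuations from the rest. I construct a mechanism in which one agent moves at a time, every move is public, nobody is ever paid, and the fines are arbitrarily small. It needs no upper bound on valuations. For two agents it has five moves and solves the problem by backward induction, whatever the agents' beliefs. Five is the minimum: on the full, unbounded domain, no deterministic mechanism with four public moves in which best replies exist does so, whatever fines and subsidies it uses. For general $n$ and $k$ the mechanism has at most $2n+k$ moves. It solves the problem in iteratively undominated strategies, in whatever order the types take turns to discard all their dominated strategies.

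\emph{Journal of Economic Literature} Classifications: C72, D61, D71, D82.
\end{abstract}

\section{Introduction}

In the multi-unit version of King Solomon's problem, a planner has $k$ identical, indivisible objects and faces $n>k$ agents. She wants the $k$ \emph{high} agents, those with the highest valuations, to receive the objects, and she wants no money to change hands. I adopt the informational assumptions of \citet{mihara}. An agent knows her own valuation and whether she is high or low. Everyone knows that each high valuation exceeds each low one by more than $\delta>0$. I take valuations to be nonnegative.

\citet{mihara} solves the problem with a sealed-bid auction and a small entry fee, and he points out two limitations of this solution. First, the agents move simultaneously, whereas the classical solutions for complete information have one mover at each stage. Second, his proof breaks down if only the high agent eliminates her dominated strategies in the first round (his Remark~1). This paper removes both limitations, and determines how many moves are needed to do without simultaneity in the two-agent case.

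I propose the following mechanism. The agents say in turn whether they claim an object. If the number of claims is not $k$, everyone pays a small fine. Otherwise any claimant may \emph{settle}, which gives the claimants the objects and imposes a slightly larger fine on everyone. If nobody settles, a non-claimant may \emph{challenge} by naming a price at which the objects are put on sale. If nobody challenges, the claimants get the objects for free.

For two agents the mechanism has five moves and works by backward induction (Proposition~\ref{two}). It uses no weak dominance and places no restriction on beliefs beyond what the agents know. For any $n$ and $k$ it works in Mihara's solution concept, and it continues to work if the types eliminate their dominated strategies at different times (Proposition~\ref{general}).

The role of the settlement is as follows. A challenge is profitable for a high agent and unprofitable for a low one. But the threat of a challenge does not deter a false claim. The challenger, not knowing the claimant's valuation, may name a low price, at which the false claimant is happy to buy. A settlement lets the false claimant keep the object more cheaply still, so she always takes it. The rightful owner therefore knows that if she holds back she will never get to challenge, and will only be fined. She prefers to make a claim of her own and force a deadlock. That is what deters the false claim.

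No move can be saved. With two agents and unbounded valuations, no deterministic four-move mechanism in which best replies exist solves the problem by backward induction, even with arbitrary fines and subsidies (Proposition~\ref{four}). If valuations range over $[0,V]$ and subsidies are ruled out, a four-move solution must threaten to take at least $(V-7\delta)/2$ from an agent who gets no object (Proposition~\ref{bounded}). With five moves, any positive amount will do.

\bigskip

The sequential solutions of \citet{glazer} and \citet{moore} assume that the agents know each other's valuations. The device of letting a challenger name a price that her opponent may match comes from that literature. The use of a fee that is small relative to the gap is taken from \citet{mihara}.

For private valuations, \citet{perry}, \citet{olszewski}, \citet{bag} and \citet{qin} use sealed bids and iterated weak dominance. So far as I can tell from its abstract, the early paper of \citet{yang} also relies on weak dominance. It establishes an invariance property across elimination procedures, and it exhibits sequential equilibria with undesired outcomes. One can replace sealed bids by an ascending price, but the number of moves then grows with the valuations. \citet{hagiwara} test a variant of Mihara's mechanism designed for obvious dominance. \citet{gans} give a sequential solution with small fines in a different model, in which the true mother cares who else receives the child.

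I know of no earlier solution under Mihara's assumptions that has public moves, one mover at a time, and a length independent of the valuations. Nor do I know of an earlier lower bound on that length. In Section~\ref{discussion} I describe what is given up in comparison with Mihara's mechanism.

\section{Framework}

Let $N=\{1,\dots,n\}$, $0<k<n$ and $\delta>0$. Let $Q\subset\R_+^n$ be a nonempty set of valuation profiles. For each $v\in Q$ there is a set $H_v$ of $k$ high agents such that
\begin{equation}\label{gap}
v_i-v_j>\delta\qquad\text{for all } i\in H_v,\ j\notin H_v .
\end{equation}
The other agents are low. Note that a high agent's valuation exceeds $\delta$.

Agent $i$'s \emph{type} $\theta_i(v)$ is $(v_i,H)$ if she is high and $(v_i,L)$ if she is low. A type $\theta_i$ \emph{regards as possible} those types of the others that occur together with $\theta_i$ at some $v\in Q$. The planner knows $\delta$ but need not know~$Q$.

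An \emph{outcome} is a list $(x_i,y_i)_{i\in N}$, where $x_i\in\{0,1\}$, $\sum_i x_i\le k$, and $y_i\in\R$ is the money that $i$ receives. Her payoff is $u_i=v_ix_i+y_i$. The desired outcome $f(v)$ has $x_i=1$ exactly for $i\in H_v$, and $y_i=0$ for all~$i$.

A \emph{sequential mechanism} is a game tree of finite height with an outcome at each terminal node. One agent moves at each nonterminal node, having observed all earlier moves. There are no chance moves. The sets of moves may be infinite. The \emph{length} of the mechanism is the largest number of moves in a play.

\section{The Solution}

Fix any $\eps$ with $0<\eps\le\delta/4$. The mechanism $\mathcal S_n^k$ has four stages. Within each stage the agents concerned move in the order of their names.

\emph{Stage} 1. Each agent says ``mine'' or ``no.'' Those who say ``mine'' are the \emph{claimants}. If their number is not $k$, the game ends in a \emph{deadlock}: nobody gets an object and everyone pays~$\eps$.

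\emph{Stage} 2. Each claimant either passes or \emph{settles}. A settlement ends the game: the claimants get the objects and all $n$ agents pay~$2\eps$.

\emph{Stage} 3. If all claimants have passed, each non-claimant either passes or \emph{challenges} by naming a price $p\in\{\eps,2\eps,3\eps,\dots\}$. An agent who passes at this stage leaves the game with payoff zero. The first challenge starts Stage~4. If all pass, the claimants get the objects and nobody pays anything.

\emph{Stage} 4. The challenger and the claimants each pay $3\eps$. The agents who have not left, other than the challenger, are asked whether they want to buy an object at price $p$, until $k$ objects are sold or all have been asked. If an object is left, the challenger must buy one at price~$p$.

\medskip

If the $r$th non-claimant challenges, there are $r$ moves in Stage~3 and at most $n-r$ in Stage~4. So the length is at most $2n+k$, which is five for two agents. Nobody ever receives money, and an agent who gets no object pays at most~$3\eps$.

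The \emph{honest play} at $v$ is the play in which exactly the high agents say ``mine'' and everyone then passes. Its outcome is $f(v)$. A Stage~4 decision of agent $i$ is \emph{sincere} if she buys when $p<v_i$ and declines when $p>v_i$. A strategy is sincere if all its Stage~4 decisions are. The \emph{safe price} of a high agent $m$ is the least multiple of $\eps$ that is at least $v_m-\delta$.

\begin{lemma}\label{facts}
Fix $v\in Q$.
\begin{enumerate}
\item[(a)] A high agent who says ``mine'' and settles when given the chance gets at least $-\eps$, whatever the others do.
\item[(b)] A high challenger who names her safe price gets a positive payoff if the Stage~4 decisions are sincere.
\item[(c)] Suppose that a challenge occurs before any high agent has left, and that the Stage~4 decisions are sincere. If the challenger is low, she gets at most $-3\eps$. If she is high and obtains an object, every low claimant gets at most~$-3\eps$.
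\end{enumerate}
\end{lemma}

\begin{proof}
(a) The play ends in a deadlock or in a settlement. The latter gives her more than $\delta-2\eps>0$.

(b) By (\ref{gap}) the safe price $p$ exceeds every low valuation, so at most $k-1$ others buy. The challenger $m$ gets $v_m-p-3\eps>\delta-4\eps\ge0$.

(c) Let $j$ be a low challenger. If $p\le v_j$, all $k$ high agents want to buy, so no object is left for her. If $p>v_j$, buying only lowers her payoff below $-3\eps$. Now let the challenger be high and let $i$ be a low claimant. If $p<v_i$, then $i$ and the other $k-1$ high agents all want to buy, and the challenger gets no object. Hence $p\ge v_i$, and $i$ gets at most $-3\eps$.
\end{proof}

Call a strategy of $i$ \emph{plain} if it is sincere and never names a price above $v_i$. Each type has finitely many plain strategies. Any strategy can be made plain without lowering its payoff against any strategies of the others. To do so, correct the insincere decisions and replace each challenge above $v_i$ by a pass. The same holds in every subgame, so best replies always exist.

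\bigskip

I first treat the classical case $n=2$, $k=1$. Backward induction under incomplete information is defined here in the spirit of \citet{perea} and \citet{penta}. At each node an agent may hold any belief consistent with her type, but she expects her opponent to be rational from that node on.

Formally, consider any two-agent sequential mechanism. A \emph{plan} at a node $h$ is a strategy in the subgame that starts at $h$. Working from the end of the tree, say that a plan at $h$ \emph{survives} for a type $\theta_i$ if
\begin{enumerate}
\item[(i)] its restriction to each immediate successor of $h$ survives for $\theta_i$, and
\item[(ii)] in case $i$ moves at $h$, it is a best reply for $\theta_i$ to some belief concentrated on the opponent's plans at $h$ that survive for types that $\theta_i$ regards as possible.
\end{enumerate}
At a terminal node the empty plan survives. The mechanism has the \emph{best-reply property} if, in (ii), a best reply exists whenever the belief is concentrated on a single such plan.\footnote{Every finite mechanism has this property. Conditions of this kind are standard; see \citet{jps}.} It \emph{solves the problem by backward induction} if it has this property and, for each $v\in Q$, every pair of strategies surviving at the root for $\theta_1(v)$ and $\theta_2(v)$ yields $f(v)$.

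\begin{prop}\label{two}
For every $Q\subset\R_+^2$ satisfying \textup{(\ref{gap})}, the five-move mechanism $\mathcal S_2^1$ solves the problem by backward induction.
\end{prop}

\begin{proof}
We have seen that best replies exist. We go through the stages backward. Recall that each agent knows whether her opponent is high or low.

\emph{In Stage~4 the claimant is sincere}, since her decision ends the game.

\emph{In Stage~3 a high non-claimant challenges and a low one passes.} Passing gives zero. By Lemma~\ref{facts}(b), the high agent has a challenge that gives more. By Lemma~\ref{facts}(c), every challenge gives the low agent less.

\emph{In Stage~2 a low claimant settles and a high one passes.} Settling gives claimant $i$ the payoff $v_i-2\eps$. If she is low and passes, she is challenged and gets at most $v_i-3\eps$. If she is high and passes, she is not challenged and gets $v_i$.

\emph{In Stage~1, suppose agent~1 has said ``mine.''} If agent~2 is high, ``no'' leads to a settlement and gives her $-2\eps$, while ``mine'' gives her $-\eps$. So she says ``mine.'' If she is low, ``no'' gives her zero and ``mine'' gives her $-\eps$. So she says ``no.''

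\emph{Suppose agent~1 has said ``no.''} If agent~2 is high, she says ``mine'' and gets the object for free. If she is low, the play ends in a deadlock or a settlement, and agent~1 gets a negative payoff.

\emph{Finally, consider agent~1's first move.} If she is high, ``mine'' gives her $v_1$ and ``no'' gives her a negative payoff. If she is low, ``no'' gives her zero and ``mine'' gives her $-\eps$. Hence the play is honest.
\end{proof}

\begin{remark}
Each comparison used in this proof is strict and holds against every opposing type. The same induction therefore shows that every perfect Bayesian equilibrium yields $f$. This is so for any priors and any off-path beliefs that respect the agents' knowledge.
\end{remark}

\bigskip

For general $n$ and $k$, an agent does not know who else is high. I turn to the solution concept of \citet{mihara}, allowing the types to eliminate strategies at different times.

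Let $R_i^0(\theta_i)$ be the set of all strategies of $i$. Given the sets $R^t_j$, let $C_i^t(\theta_i)$ consist of the profiles $s_{-i}$ for which there is a $v\in Q$ with $\theta_i(v)=\theta_i$ and $s_j\in R_j^t(\theta_j(v))$ for all $j\ne i$. In round $t+1$ an arbitrary set of types is \emph{active}. An active type discards all strategies in $R_i^t(\theta_i)$ that are weakly dominated against $C_i^t(\theta_i)$ by a strategy in $R_i^t(\theta_i)$. An inactive type discards nothing. This defines $R_i^{t+1}(\theta_i)$.

A round is \emph{full} if all types are active. Mihara's procedure consists of full rounds. In the procedure of his Remark~1, only the high agent is active in the first round.

\begin{prop}\label{general}
Let $Q\subset\R_+^n$ satisfy \textup{(\ref{gap})}. In $\mathcal S_n^k$, carry out any finite number of rounds, followed by six full rounds. Then, for each $v\in Q$, every type $\theta_i(v)$ has a remaining strategy, and every profile of remaining strategies yields $f(v)$. In particular, this holds whenever finitely many rounds have left nothing to discard.
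\end{prop}

The proof uses two lemmas. When the type is understood I write $R^t$ and $C^t$. I write $s'\succeq_t s$ if $s'$ gives at least the payoff of $s$ against every member of $C^t$. Let $\hat s$ be the strategy obtained from $s$ by correcting its insincere decisions.

\begin{lemma}\label{plain}
For every type and every $t$:
\begin{enumerate}
\item[(a)] for each strategy $s$ there is a plain $s'\in R^{t+1}$ with $s'\succeq_t s$;
\item[(b)] if the type is active in round $t+1$, no member of $R^{t+1}$ is weakly dominated against $C^t$ by any strategy, remaining or not;
\item[(c)] if $s\in R^t$, then $\hat s\in R^t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction on $t$. For each strategy $s$, some plain member $s'$ of $R^t$ satisfies $s'\succeq_t s$. For $t=0$ this was noted above. For $t>0$ it follows from the induction hypothesis and $C^t\subseteq C^{t-1}$. Among the finitely many such $s'$, choose one that is maximal for $\succeq_t$. If some strategy weakly dominated it against $C^t$, so would a plain member of $R^t$, contrary to maximality. Hence $s'\in R^{t+1}$.

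(b) By (a), a dominating strategy can be replaced by one in $R^t$.

(c) A strategy that weakly dominates $\hat s$ also weakly dominates $s$. So $s$ is discarded no later than $\hat s$.
\end{proof}

The next lemma says that the honest play is never lost. Fix $v\in Q$. Call a strategy of $i$ \emph{good at $t$} if it belongs to $R_i^t(\theta_i(v))$, is sincere, and takes the honest move at each of her nodes on the honest play. If $i$ is low, require also that it give her at least $-2\eps$ against every member of $C_i^t(\theta_i(v))$.

\begin{lemma}\label{good}
For every $v\in Q$ and every $t$, each agent has a strategy that is good at~$t$.
\end{lemma}

\begin{proof}
For $t=0$, let the high agents always say ``mine'' and the low agents always say ``no,'' and let everyone always pass and be sincere.

Let $s$ be a profile of strategies good at $t$, and fix $i$. By Lemma~\ref{plain}(a) there is a sincere $s_i'\in R^{t+1}$ with $s_i'\succeq_t s_i$. We show that $s_i'$ is good at $t+1$.

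\emph{Suppose $i$ is high.} Then $s_i'$ gives her at least $v_i$ against $s_{-i}$. Since prices and fines are positive, this requires that she be a claimant and that everyone pass. So $s_i'$ follows the honest play.

\emph{Suppose $i$ is low.} Then $s_i'$ inherits the bound $-2\eps$. Moreover,
\begin{equation}\label{nonneg}
u_i(s_i',\tau)\ge u_i(s_i,\tau)=0
\end{equation}
for every profile $\tau$ of the others' strategies that are good at $t$. If $s_i'$ says ``no'' on the honest play, then it also passes there, by (\ref{nonneg}) and Lemma~\ref{facts}(c). It remains to rule out that $s_i'$ says ``mine'' on the honest play.

Suppose it does. Among the profiles $\tau$ just described, choose one for which the sequence of Stage~1 moves under $(s_i',\tau)$ is lexicographically greatest, with ``mine'' ranked above ``no.'' By (\ref{nonneg}) there is no deadlock. Since the low agent $i$ is one of exactly $k$ claimants, some high agent is a non-claimant. Let $m$ be the first. Then $m>i$, because the agents before $i$ follow the honest play.

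The profiles $\kappa=(s_i',\tau_{-m})$ and $\kappa_0=(s_i,\tau_{-m})$ both lie in $C_m^t(\theta_m(v))$. Let $r$ be the strategy of $m$ that agrees with a best reply to $\kappa$ at the nodes where $i$ has said ``mine,'' and with $\tau_m$ elsewhere. By Lemma~\ref{plain}(a) there is a sincere $\tau_m'\in R_m^t(\theta_m(v))$ with $\tau'_m\succeq_t r$. It is a best reply to $\kappa$. It also gives $v_m$ against $\kappa_0$, so it follows the honest play and is good at $t$.

Consider the play of $\tau_m'$ against $\kappa$. By the choice of $\tau$, agent $m$ still says ``no,'' so the claimants are unchanged. Nobody settles, for $m$ would then get $-2\eps$, less than Lemma~\ref{facts}(a) guarantees her. The non-claimants before $m$ are low. None of them challenges, for by Lemma~\ref{facts}(c) the challenger would get less than $-2\eps$, and her strategy is good at $t$.

So $m$ gets her turn in Stage~3. By Lemma~\ref{facts}(b) her best reply has a positive payoff, so she challenges and obtains an object. By Lemma~\ref{facts}(c), agent $i$ gets at most $-3\eps$. This contradicts (\ref{nonneg}).
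\end{proof}

\begin{proof}[Proof of Proposition~\ref{general}]
A play \emph{remains} at $v$ if it is generated by remaining strategies of the types $\theta_i(v)$. By Lemma~\ref{good}, the honest play always remains. Each of the six full rounds establishes one property of all remaining plays at all $v\in Q$.

In each step, $t$ is the number of rounds already completed. We show that a strategy $s\in R^t$ that violates the property in some remaining play is weakly dominated against $C^t$. It is then discarded, by Lemma~\ref{plain}(b). Note that $(s,\tau)$ generates a remaining play for every $\tau\in C^t$.

\emph{After the first round, all Stage~4 decisions in remaining plays are sincere.} If $s$ makes an insincere decision in a remaining play, $\hat s$ dominates it.

\emph{After the second round, no high agent passes in Stage~3 of a remaining play.} Suppose $s$ does so at node $h$. Let $r$ be $s$ modified to name the safe price at $h$, and take $r'\in R^t$ with $r'\succeq_t r$. Let $\tau\in C^t$. Its sincere version $\hat\tau$ is in $C^t$ by Lemma~\ref{plain}(c). By the first step, replacing $\tau$ by $\hat\tau$ does not change the play against $r'$ or against $s$. Hence
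\[
u(r',\tau)=u(r',\hat\tau)\ge u(r,\hat\tau)\ge u(s,\hat\tau)=u(s,\tau).
\]
By Lemma~\ref{facts}(b), the second inequality holds, and it is strict when $(s,\tau)$ reaches $h$. So $r'$ dominates $s$.

\emph{After the third round, no low agent challenges in a remaining play, and no remaining play with a low claimant reaches Stage~3.} By the first two steps and Lemma~\ref{facts}(c), a low agent's challenge gives her at most $-3\eps$ whenever it is reached. It is dominated by passing.

Next, suppose a low claimant $i$ passes at $h$ in a remaining play that reaches Stage~3. In every remaining play through $h$ in which she is low, some non-claimant is high. By the second step, the play ends in a settlement or a challenge. These give her $v_i-2\eps$ and at most $v_i-3\eps$, respectively. So settling at $h$ dominates passing.

\emph{After the fourth round, every remaining play at $v$ either is a deadlock or has $H_v$ as its set of claimants.} Otherwise some high agent says ``no'' at a node $h$ of a remaining play that is not a deadlock. Whenever she does so, the play is a deadlock or has a low claimant. In the latter case it ends in a settlement, by the third step. So she gets $-\eps$ or $-2\eps$, and sometimes $-2\eps$. By Lemma~\ref{facts}(a), saying ``mine'' at $h$ and then settling dominates this.

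\emph{After the fifth round, nobody settles in a remaining play.} Suppose agent $i$'s strategy $s$ settles at $h$ in a remaining play at $v$. Let $\tau\in C^t$ be any profile such that $(s,\tau)$ reaches $h$, and let $v'$ be a valuation profile at which $\tau$ remains. By the fourth step, $h$ lies on the honest play at $v'$.

No strategy $\tau_j$ challenges on that honest play. If one did, it would combine with the others' good strategies (Lemma~\ref{good}) to give a remaining play with a low challenger. So if $i$ passes at $h$, either a later claimant settles or everyone passes. She gets $v_i-2\eps$ or $v_i$, and she gets $v_i$ against the good strategies at $v$. Passing at $h$ thus dominates settling.

\emph{After the sixth round, every remaining play is honest.} By the preceding steps, each remaining play is honest or a deadlock. Suppose a deadlock remains at $v$. Let $i$ be the first agent whose Stage~1 move in it is not honest, let $h$ be her node, and let $s$ be her strategy. Whenever $h$ is reached, $s$ leads to a play that is not honest, hence to a deadlock and the payoff $-\eps$.

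Let $s^*$ be a strategy of $i$ that is good at $t$ for $v$, and modify $s$ to agree with $s^*$ from $h$ on. Since $h$ is her first move, the modified strategy generates remaining plays, so it gives at least $-\eps$ whenever $h$ is reached. Against the others' good strategies at $v$ it gives at least zero. So it dominates $s$.

Only the honest play now remains at each $v$, and its outcome is $f(v)$. Each type's payoff is constant on her remaining strategies, so nothing more is discarded.
\end{proof}

\section{The Lower Bound}

In this section $n=2$ and $k=1$. Let
\[
Q_\infty=\{v\in\R_+^2:|v_1-v_2|>\delta\},\qquad Q_V=Q_\infty\cap[0,V]^2 .
\]

\begin{prop}\label{four}
No sequential mechanism of length at most four solves the problem on $Q_\infty$ by backward induction, whatever payments it makes or collects.
\end{prop}

\begin{prop}\label{bounded}
Suppose a sequential mechanism of length at most four solves the problem on $Q_V$ by backward induction. Suppose it never pays an agent, and never takes more than $F\ge0$ from an agent who gets no object. Then $V\le 2F+7\delta$.
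\end{prop}

Both proofs use only beliefs concentrated on a single plan, and they begin in the same way. Suppose that a mechanism of length at most four solves the problem on $Q_\infty$, or on $Q_V$ with $V>7\delta$. Throughout, $w$ is a valuation of agent~1 and $z$ a valuation of agent~2, both in the relevant range.

I use the following consequence of the definition of survival. Let an agent move at $h$, and take a best reply to a surviving plan of a type that she regards as possible. Keep her moves along the resulting play, and use any surviving plans at the nodes that branch off it. \emph{The plan so obtained survives.} Indeed, at each of her nodes on the play it is a best reply to the restriction of the opponent's plan. By induction from the end, this also shows that surviving plans exist at every node.

Combining consecutive moves of one agent, and adding dummy moves at the end of short plays, does not change the outcomes that survive. So we may assume that the movers are $1,2,1,2$, in this order.

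For each last node and each $z$, fix an optimal last move of agent~2. Choose these so that, at a given node, all valuations that do not take the object use the same move. This is possible because the moves that do not give her the object are ranked by money alone. From now on agent~2's plans use these last moves.

Let $A$ be the outcome in which agent~1 gets the object and no money changes hands. Fix a surviving strategy $\tau_0$ of agent~2's type $(0,L)$, and a surviving best reply to it of agent~1's type $(2\delta,H)$. Their play begins with moves $a,b_0,c_0$ and ends in $A$. Since $A$ gives agent~1 the object, this play is also optimal against $\tau_0$ for every $w\ge2\delta$.

All further second and third moves are understood to follow $a$. Let $g(b,c,z)$ be the outcome after $a,b,c$ when agent~2 has valuation $z$. Call $c$ \emph{$(w,z)$-optimal at $b$} if it maximizes the payoff of valuation $w$ over the outcomes $g(b,\cdot,z)$. If $|w-z|>\delta$, such a move exists. It survives for $(w,H)$ if $w>z$, and for $(w,L)$ if $w<z$.

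\begin{lemma}\label{low}
Let $w\ge2\delta$ and $z<w-\delta$. Then $g(b_0,c_0,z)=A$. If $b\neq b_0$ and $c$ survives at $b$ for $(w,H)$, then $g(b,c,z)$ either equals $A$ or gives valuation $z$ of agent~2 a negative payoff.
\end{lemma}

\begin{proof}
Consider a strategy of type $(w,H)$ that plays $a$, answers $b_0$ by $c_0$, answers $b$ by $c$, and uses surviving plans elsewhere. It survives, being a best reply to $\tau_0$. Type $(z,L)$ regards $(w,H)$ as possible, so each of her best replies at $a$ extends to a surviving strategy. Each such reply must therefore yield $A$, which gives her zero. Thus every second move gives her a negative payoff or yields $A$. After $b_0,c_0$ she has a last move that gives her zero, namely that of $\tau_0$. So $g(b_0,c_0,z)=A$.
\end{proof}

\begin{lemma}\label{high}
Let $z>\delta$, and suppose $b$ survives at $a$ for $(z,H)$. If $g(b,c,z)$ gives agent~1 the object, she pays at least $z-\delta$.
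\end{lemma}

\begin{proof}
Otherwise choose $w\ge0$ above her payment and below $z-\delta$. Type $(z,H)$ has a surviving strategy that answers $a$ by $b$. Against it, type $(w,L)$ can get a positive payoff, and she has a surviving best reply. But $f$ gives her zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{four}]
I use one elementary fact twice. Suppose an agent has a best choice from a fixed set of outcomes for each large valuation. Then \emph{a single choice is best for all large valuations, and it gives her the object if any choice does.} If no choice gives her the object, her ranking does not depend on her valuation. Otherwise, her payoffs without the object are bounded above, so for some large valuation a best choice gives her the object. That choice stays best as the valuation increases.

Call a pair $(b,c)$ \emph{open} if some last move after it gives agent~2 the object, and \emph{closed} otherwise. If it is open, $g(b,c,z)$ gives agent~2 a positive payoff for all large $z$. If it is closed, $g(b,c,z)$ does not depend on $z$. Lemma~\ref{low} applies to every $z$, since $w$ can be arbitrarily large. Hence $(b_0,c_0)$ is closed.

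\emph{A plan for a low agent~1.} For each $b$, let $\sigma(b)$ be a $(2\delta,4\delta)$-optimal move at $b$, taking $\sigma(b_0)=c_0$ if possible. Then $\sigma$ survives at $a$ for $(2\delta,L)$.

If $(b_0,c)$ is closed, then $g(b_0,c,4\delta)=g(b_0,c,0)$. For valuation $2\delta$ this is no better than $A$, by the choice of $c_0$. Hence either $\sigma(b_0)=c_0$ or $(b_0,\sigma(b_0))$ is open. In both cases, $b_0$ gives agent~2 a nonnegative payoff against $\sigma$ for all large $z$.

\emph{The reply of a high agent~2.} By the elementary fact, some $b^*$ is a best reply to $\sigma$ for all large $z$. For those $z$ it survives for $(z,H)$, and
\begin{equation}\label{bstar}
g(b^*,\sigma(b^*),z)\ \text{ gives agent~2 a nonnegative payoff.}
\end{equation}
By Lemma~\ref{high}, no closed pair $(b^*,c)$ gives agent~1 the object, since her payment would have to be at least $z-\delta$ for all large $z$. In particular, $b^*\ne b_0$.

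\emph{The reply of a high agent~1.} Suppose $c$ is $(w,4\delta)$-optimal at $b^*$ for all large $w$. Then Lemma~\ref{low} applies to $(b^*,c)$ for every $z$, so $(b^*,c)$ is closed. By the previous paragraph its outcome does not give agent~1 the object, and so it is not $A$. By Lemma~\ref{low} again, it gives agent~2 a negative payoff.

By the elementary fact such a move $c$ exists. Since it does not give agent~1 the object, none of the outcomes $g(b^*,\cdot,4\delta)$ does. Her ranking of these outcomes is therefore independent of $w$, and $\sigma(b^*)$ is itself $(w,4\delta)$-optimal for all $w$. By what was just shown, $(b^*,\sigma(b^*))$ is closed and gives agent~2 a negative payoff. This contradicts (\ref{bstar}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{bounded}]
Suppose $V>2F+7\delta$. For each $b$, let $\sigma(b)$ be $(0,2\delta)$-optimal at $b$. We can take $\sigma(b_0)=c_0$, because $g(b_0,c_0,2\delta)=A$ and an agent with valuation zero never gets more than zero. The plan $\sigma$ survives at $a$ for $(0,L)$.

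Let $b^*$ be a best reply to $\sigma$ for type $(2\delta,H)$. The move $b_0$ gives her zero, and by Lemma~\ref{high} it is not a best reply. So $b^*\ne b_0$, and $g(b^*,\sigma(b^*),2\delta)$ gives her a positive payoff. As nobody is paid, it gives her the object. Hence $b^*$ is a best reply to $\sigma$, and survives for $(z,H)$, for every $z\ge2\delta$.

The outcome $g(b^*,\sigma(b^*),2\delta)$ leaves agent~1 without the object, and it maximizes her money over $g(b^*,\cdot,2\delta)$. By Lemma~\ref{low}, however, $\sigma(b^*)$ is not $(4\delta,2\delta)$-optimal. So a $(4\delta,2\delta)$-optimal move $c^*$ gives her the object, for a payment $K\ge0$ with $4\delta-K>-F$. This move is also $(V,2\delta)$-optimal, and thus survives for $(V,H)$.

Let $z=K+2\delta<F+6\delta$. By Lemma~\ref{high}, $g(b^*,c^*,z)$ differs from $g(b^*,c^*,2\delta)$. By our choice of last moves, valuation $z$ of agent~2 must then take the object. She could have secured $-F$ instead, so she pays at most
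\[
z+F<2F+6\delta<V-\delta .
\]
Any valuation between this payment and $V-\delta$ gets a positive payoff after $b^*,c^*$. This contradicts Lemma~\ref{low} with $w=V$.
\end{proof}

\section{Discussion}\label{discussion}

Proposition~\ref{bounded} has the right order of magnitude when $V$ is large relative to $\delta$. If the planner knows $V$ and may impose large fines, the following three-move variant of the classical challenge mechanisms suffices. Agent~1 either yields the object to agent~2 or claims it. After a claim, Stages~3 and~4 are played, except that a challenged claimant is fined $V+\eps$. By Lemma~\ref{facts}, agent~2 challenges exactly when she is high, so agent~1 claims exactly when she is high. Thus, without subsidies, the fine needed to solve the problem by backward induction is of order $V$ with three or four moves, and arbitrarily small with five.

Compared with Mihara's mechanism, $\mathcal S_n^k$ has some costs. Proposition~\ref{general} uses six rounds of elimination where he needs three. Off the honest play, an agent who claims nothing may pay a small fine, and a deadlock leaves the objects unallocated. Mihara also allows low agents to have negative valuations.

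For two agents, his immunity to bribes is retained. Since nobody is ever paid, no outcome has a larger total payoff than $f(v)$, so no joint deviation with a side payment benefits both agents. I make no such claim for $n\ge3$.

The lower bounds concern deterministic mechanisms and backward induction. They do not apply to lotteries or to iterated weak dominance. For $n\ge3$, I have proved implementation only in iteratively undominated strategies. Whether a mechanism of bounded length can solve that case by backward induction, with unrestricted beliefs and unbounded valuations, is left open.

\begin{thebibliography}{99}

\bibitem[Bag and Sabourian(2005)]{bag}
Bag, P.~K. and H.~Sabourian (2005). Distributing awards efficiently: More on King Solomon's problem. \emph{Games and Economic Behavior} 53, 43--58.

\bibitem[Gans and Holden(2022)]{gans}
Gans, J.~S. and R.~Holden (2022). A Solomonic solution to ownership disputes: An application to blockchain front-running. arXiv:2202.10950.

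\bibitem[Glazer and Ma(1989)]{glazer}
Glazer, J. and C.-T.~A. Ma (1989). Efficient allocation of a ``prize''---King Solomon's dilemma. \emph{Games and Economic Behavior} 1, 222--233.

\bibitem[Hagiwara and Yonekura(2020)]{hagiwara}
Hagiwara, M. and F.~Yonekura (2020). Implementation in iterative elimination of obviously dominated strategies: An experiment on King Solomon's dilemma. RIEB Discussion Paper DP2020-17, Kobe University.

\bibitem[Jackson et~al.(1994)]{jps}
Jackson, M.~O., T.~R. Palfrey and S.~Srivastava (1994). Undominated Nash implementation in bounded mechanisms. \emph{Games and Economic Behavior} 6, 474--501.

\bibitem[Mihara(2012)]{mihara}
Mihara, H.~R. (2012). The second-price auction solves King Solomon's dilemma. \emph{Japanese Economic Review} 63, 420--429. arXiv:1107.0433.

\bibitem[Moore(1992)]{moore}
Moore, J. (1992). Implementation, contracts, and renegotiation in environments with complete information. In J.-J. Laffont (ed.), \emph{Advances in Economic Theory: Sixth World Congress}, Vol.~1. Cambridge University Press.

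\bibitem[Olszewski(2003)]{olszewski}
Olszewski, W. (2003). A simple and general solution to King Solomon's problem. \emph{Games and Economic Behavior} 42, 315--318.

\bibitem[Penta(2015)]{penta}
Penta, A. (2015). Robust dynamic implementation. \emph{Journal of Economic Theory} 160, 280--316.

\bibitem[Perea(2014)]{perea}
Perea, A. (2014). Belief in the opponents' future rationality. \emph{Games and Economic Behavior} 83, 231--254.

\bibitem[Perry and Reny(1999)]{perry}
Perry, M. and P.~J. Reny (1999). A general solution to King Solomon's dilemma. \emph{Games and Economic Behavior} 26, 279--285.

\bibitem[Qin and Yang(2009)]{qin}
Qin, C.-Z. and C.-L. Yang (2009). Make a guess: A robust mechanism for King Solomon's dilemma. \emph{Economic Theory} 39, 259--268.

\bibitem[Yang(1990)]{yang}
Yang, C.-L. (1990). Unique implementation of the King Solomon dilemma by successive elimination of dominated strategies. SFB 303 Discussion Paper A-275, University of Bonn.

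\end{thebibliography}

\end{document}
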